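\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\tlog}{\widehat{\log}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\per}{\operatorname{per}}

\title{Conflict Graphs Approximate the Shannon Capacity of\\ Noncoherent Wireless Networks in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict graphs are known to capture the SINR model of wireless interference up to an iterated logarithm. That model is itself an abstraction, since it forbids cooperation and treats all interference as noise. We ask what graphs lose against the Shannon capacity region, where every form of coding, relaying and cooperation is allowed.

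We consider $n$ nodes in the plane with path loss exponent $\alpha>2$. The fading is Rayleigh, independent across ordered pairs of nodes and not known in advance, and it has coherence time $T$. The nodes may be placed arbitrarily in a square, provided that they leave no coverage holes. We show that routing over $O(n)$ fixed links, scheduled by coloring a conflict graph, achieves the entire multiple-unicast capacity region within a factor $O(T\log^3 P\cdot\log^* P)$, where $P$ is the largest signal-to-noise ratio. This factor does not depend on $n$. The proof uses the recent constant bound on the flow-cut gap of planar graphs. Without that bound, we still obtain that for bounded $T$ and $P$ the square-root law of Gupta and Kumar is a Shannon limit.

The factor is tight up to the $\log^* P$ term when $T$ is at most a small power of $P$: there are networks in which cooperation beats every fixed-rate SINR schedule by $\Omega(T\log^3P)$. In doubling metrics, by contrast, the gap can be polynomial in $P$.
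\end{abstract}

\section{Introduction}

\mypara{Wireless capacity}
How much traffic a wireless network can carry depends on what its nodes are permitted to do. In the algorithmic literature, a sender addresses one receiver and all other signals count as noise. A transmission succeeds if its signal-to-interference-plus-noise ratio (SINR) reaches a threshold, and packets are relayed hop by hop \cite{GK}.

Information theory imposes no such rules. Nodes may decode and subtract interference, forward raw observations, or act together as antenna arrays. The traffic matrices that some scheme can deliver form the \emph{Shannon capacity region}. This region is not known exactly even for three nodes.

\mypara{Capturing capacity with graphs}
Halld\'orsson and Tonoyan \cite{HT} showed that little is lost when the SINR rule is replaced by a conflict graph on the links. They called the loss the \emph{price of abstraction}. For the graph formulations they axiomatized, they found it to be $\Theta(\log^*\Delta)$, where $\Delta$ is the ratio of the extreme link lengths.

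Their result compares one abstraction with another. To justify designing networks with graphs, one would like to compare graphs with the channel itself, and here there is reason for doubt. In a dense random network of $n$ nodes, multi-hop SINR scheduling gives total throughput about $\sqrt n$. Cooperation achieves $n^{1-\epsilon}$ if the channel phases are random and known to the nodes \cite{OLT}. In that model the price of graphs is polynomial in the size of the network.

\mypara{Our results}
We show that this price disappears when the nodes have to learn the fading themselves. Place the nodes in the plane, with path loss exponent $\alpha>2$ and independent Rayleigh fading of coherence time $T$. Let $P$ be the signal-to-noise ratio between the two closest nodes. We assume that the network is \emph{covered}: it lies in a square, every point of which is within transmission range of two nodes. Any placement whose diameter is at most half the range qualifies.

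We construct a set $L$ of $O(n)$ links from the positions alone. Let $\cF(L)$ be the flow region of the wired network with a unit-capacity wire for each link, and let $\cC$ be the Shannon capacity region. Our main result (Thm.~\ref{T:main}) is
\[
\Omega(1/\log^*P)\cdot\cF(L)\ \subseteq\ \cC\ \subseteq\ O(T\log^3P)\cdot\cF(L).
\]
The left inclusion is achieved by cycling through the color classes of a conflict graph of \cite{HT}. The right inclusion holds for all codes, including those that estimate the channel and feed the estimates back. Neither factor depends on $n$. For bounded $T$ and $P$, graph-based routing is thus optimal up to a constant for every traffic matrix. Uniform traffic has total rate $O(\sqrt n\,T\log^3P)$ in every covered network. The results extend to channels with a fixed component or no fading, with $\log(nP)$ in place of $\log P$.

We also find that the cube of the logarithm is necessary. For $T\le P^c$, with $c>0$ a small constant, we give networks in which cooperation carries $\Omega(T\log^3P)$ bits per step across a cut that only $O(1)$ links can cross at a time. Finally, the theorem fails in doubling metrics, to which the results of \cite{HT} do extend.

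The core of the proof is a bound on what one side of a cut can do to the other. The law of a node's observations depends on the transmissions only through a few sums weighted by path loss. Between well-separated sets, such a sum is determined to accuracy $\epsilon$ by $O(\log^3(1/\epsilon))$ bits, however many nodes take part. The number of well-separated pairs that matter is bounded by the size of a cut in a planar graph.

\mypara{Related work}
The conflict graphs of \cite{HT} rest on a feasibility condition of Kesselheim \cite{Kes}. Within the SINR model, the approach was extended to routing and rate control in \cite{HT17}. It was shown in \cite{HT18} that a minimum spanning tree can be scheduled in $O(\log^*\Delta)$ slots, and our link set has the same property.

Information-theoretic scaling laws begin with Xie and Kumar \cite{XK}, who bounded transport capacity for $\alpha>6$. With known random phases, multi-hop routing has the optimal scaling exponent in random networks of unit density when $\alpha\ge3$, but not when $2\le\alpha<3$ \cite{OLT}. With known fading, Niesen, Gupta and Shah treated arbitrary placements \cite{NGS09}. For random placements and balanced traffic, they also approximated the capacity region by a capacitated tree within $n^{o(1)}$ \cite{NGS10}. Madan, Shah and L\'ev\^eque \cite{MSL} used flow-cut theorems to bound product traffic in wireless networks.

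The closest converses are those of \"Ozg\"ur, L\'ev\^eque and Preissmann \cite{OLP}, for channels without fading, and of Franceschetti, Migliore and Minero \cite{FMM}, for waves of fixed wavelength. Both exploit the small number of significant spatial modes across a cut, an idea that we borrow. They concern random placements and uniform traffic, and they lose factors that grow with $n$. That unknown fading limits the use of many antennas is due to Marzetta and Hochwald \cite{MH}; see \cite{LHA} for cellular systems. We know of no earlier approximation of the whole capacity region of a noncoherent network by routing that holds for all $\alpha>2$.

Our tools include multipole expansions \cite{GR}, well-separated pairs \cite{CK}, graded quadtrees \cite{BEG}, the argument behind the boxing inequality \cite{Gus}, and the use of covering numbers to bound mutual information \cite{YB}. To pass from cuts to flows we use the planar embedding theorem of a recent preprint \cite{OAI}. A remark after Thm.~\ref{T:main} says what holds without it.

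\mypara{Issues of models}
The assumptions play different roles. Some bound on channel knowledge is needed, by \cite{OLT}. Some coverage assumption is needed, because an isolated node has positive Shannon capacity but no usable link. The exact power law also matters: Sec.~\ref{S:doubling} shows that fixed, known distortions of it can be exploited. We assume that the two directions between a pair of nodes fade independently, and we leave reciprocal fading open. We also leave open the $\log^*P$ factor between our upper and lower bounds.

\mypara{Roadmap}
Sec.~\ref{S:defs} contains the definitions. Sec.~\ref{S:cut} bounds the information that crosses a cut, and Sec.~\ref{S:mesh} expresses this bound in terms of a planar graph. Sec.~\ref{S:backbone} emulates that graph by wireless links. The main theorem follows in Sec.~\ref{S:implications}, and the lower bounds are in Sec.~\ref{S:limits}.

\section{Definitions: Channel, Capacity, Graphs}\label{S:defs}

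\mypara{Networks}
A network is a set $V$ of $n\ge2$ nodes in the plane, which we identify with $\mathbb C$. Distance is denoted by $d$, and $B(o,r)$ is the closed disc of radius $r$ around $o$. We choose units so that the smallest distance between nodes is $1$ and the noise has power $1$. Every node has power $P\ge2$. Hidden constants depend only on the path loss exponent $\alpha>2$.

The \emph{range} is $R=(P/c_0)^{1/\alpha}$, where the constant $c_0\ge1$ is fixed in Sec.~\ref{S:rates}. Let $Q_0$ be a square containing $V$. All squares are axis-parallel and half-open. The network is \emph{covered} if every point of $Q_0$ is within distance $R$ of two nodes. For a square $Q$, we write $|Q|$ for its side and $kQ$ for the concentric square of side $k|Q|$.

\mypara{The Channel}
In step $t$, each node $u$ sends $X_u(t)\in\mathbb C$ and each node $v$ observes
\[
Y_v(t)=\sum_{u\ne v}\frac{h_{uv}(t)X_u(t)}{d(u,v)^{\alpha/2}}+Z_v(t).
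\]
The $Z_v(t)$ are independent standard complex Gaussians. The fading is $h_{uv}(t)=\kappa+g_{uv}(t)$, with $\kappa\in[0,1]$. The $g_{uv}$, one for each ordered pair, are independent copies of a circularly symmetric Gaussian process, and are independent of the noise. Their covariance satisfies $K(t,t)=1-\kappa^2$, and $K(t,t')=0$ when $|t-t'|\ge T$. The integer $T\ge1$ is the \emph{coherence time}.

\emph{Rayleigh fading} is the case $\kappa=0$. It includes \emph{block fading}, where the coefficients are redrawn every $T$ steps. The case $\kappa=1$, $T=1$ is the channel \emph{without fading}. The nodes know all positions and the law of the fading, but are not told its realization.

\mypara{The Capacity Region}
Let $\lambda=(\lambda_{uv})$ be a nonnegative traffic matrix. In a code of length $N$, each node $u$ has an independent uniform message of $\lceil N\lambda_{uv}\rceil$ bits for each $v\neq u$. The symbol $X_u(t)$ is a function of $u$'s messages and earlier observations, and $\sum_t|X_u(t)|^2\le NP$ must always hold. Each node decodes from its own messages and observations. The \emph{capacity region} $\cC$ is the closure of the set of $\lambda$ that have codes with error probability tending to $0$ as $N\to\infty$.

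A \emph{cut} is a partition $(A,B)$ of $V$. We write $\lambda(A,B)=\sum_{u\in A,v\in B}\lambda_{uv}$.

\mypara{Links and Conflict Graphs}
We follow the notation of \cite{HT}. A link $i$ has a sender $s_i$, a receiver $r_i$ and a length $l_i$. Let $d_{ij}=d(s_i,r_j)$, and let $d(i,j)$ be the least distance between endpoints of $i$ and $j$. We order links by length, breaking ties arbitrarily, and write $j\prec i$ if $j$ comes first. For $j\prec i$, let $I(j,i)=(l_j/d(i,j))^\alpha$. When a set of links uses powers $P_i$, the SINR of link $i$ is $P_il_i^{-\alpha}/(1+\sum_{j\ne i}P_jd_{ji}^{-\alpha})$.

For a link set $L$, the graph $\cG_f(L)$ joins $j\prec i$ when $d(i,j)\le l_jf(l_i/l_j)$. We use the constant functions $f=\gamma$ and the functions $f=\gamma\tlog$, where $\tlog(x)=\max\{1,\log^{2/(\alpha-2)}x\}$. Let $\Delta(L)$ be the largest ratio of link lengths in $L$.

\begin{theorem}[\cite{HT}]\label{T:HT}
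Let $L$ be a set of links in the plane and let $\gamma\ge1$.
\begin{enumerate}
\item[(a)] For constant $\gamma$, the graph $\cG_{\gamma\tlog}(L)$ can be colored in polynomial time with $O(\log^*\Delta(L))\cdot\chi(\cG_\gamma(L))$ colors.
\item[(b)] If $S$ is independent in $\cG_{\gamma\tlog}(L)$, then $\sum_{j\in S,\,j\prec i}I(j,i)=O(\gamma^{2-\alpha})$ for every $i\in S$.
\end{enumerate}
\end{theorem}

\mypara{Flows}
For a graph $G$ whose vertices include $V$, let $\cF(G)$ be the set of traffic matrices that can be routed as a multicommodity flow with load at most $1$ on each edge. A link set is regarded as a directed graph.

Every planar graph metric embeds into $L_1$ with constant distortion \cite{OAI}. By the equivalence of such embeddings with flow-cut gaps \cite{GNRS}, this says the following.

\begin{theorem}[\cite{OAI,GNRS}]\label{T:planar}
There is an absolute constant $\phi$ with the following property. Let $G$ be an undirected planar graph with unit capacities. If the total demand of $\lambda$ separated by each edge cut is at most the size of that cut, then $\lambda\in\phi\cdot\cF(G)$.
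\end{theorem}

\section{Information Across a Cut}\label{S:cut}

We bound the rate across a cut in two stages. We first show that the signals of one set of nodes, as seen from a well-separated set, have a short approximate description. We then show that the rate is at most the length of such a description plus a penalty for its error.

\begin{definition}
Two nonempty node sets form a \emph{separated pair} of \emph{scale} $\ell$ if one of them lies in a square $Q$ of side $\ell$ and the other lies outside $3Q$. A \emph{decomposition} of a cut $(A,B)$ is a family of separated pairs $(A_b,B_b)$, of scales $\ell_b\ge1/10$, whose products $A_b\times B_b$ partition $A\times B$.
\end{definition}

\subsection{Describing Distant Signals}

Let $\Psi(\theta)=\ln^3(1+\theta^{1/6})$. This function is $\Theta(\sqrt\theta)$ for $\theta\le1$ and $\Theta(\log^3(1+\theta))$ for $\theta\ge1$. It is increasing and concave. Indeed, the derivative of $\ln^3(1+y^{1/3})$ at $y=x^3$ is $(\ln(1+x)/x)^2/(1+x)$, which is decreasing, and we substitute $y=\sqrt\theta$.

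For $\nu\in\{\alpha/2,\alpha\}$, write $(1-x)^{-\nu/2}=\sum_{i\geq0}\omega_ix^i$. The coefficients are positive, with $\omega_i=\Theta((i+1)^{\nu/2-1})$. For complex $x$ with $|x|<1$,
\begin{equation}\label{E:series}
|1-x|^{-\nu}=\sum_{i,j\ge0}\omega_i\omega_j\,x^i\bar x^j.
\end{equation}
Given a separated pair $(A',B')$, the \emph{field} of a vector $\xi\in\mathbb C^{A'}$ is the function $v\mapsto\sum_{u\in A'}\xi(u)d(u,v)^{-\nu}$ on $B'$.

\begin{lemma}\label{L:fields}
Let $(A',B')$ be a separated pair of scale $\ell$, and let $\delta,\theta>0$. The sequences $\xi_1,\dots,\xi_J\in\mathbb C^{A'}$ with $\sum_t\|\xi_t\|_1\le J\theta\delta\ell^\nu$ can be partitioned into $\exp(O(J\Psi(\theta)))$ classes with the following property. For two sequences in the same class and every $t$, the fields of their $t$-th vectors differ by $O(\delta)$ at every node of $B'$.
\end{lemma}

\begin{proof}
Put the origin at the center of the square $Q$. For $z\in Q$ and $w\notin3Q$ we have $|z|\le3\ell/4$ and $|w|\ge3\ell/2$. Apply (\ref{E:series}) with $x=z/w=\frac12\cdot\frac{4z}{3\ell}\cdot\frac{3\ell}{2w}$ and multiply by $|w|^{-\nu}$. Whichever of the two sets lies in $Q$, we obtain
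\[
d(u,v)^{-\nu}=\ell^{-\nu}\sum_{i,j\ge0}\omega_i\omega_j2^{-i-j}f_{ij}(u)f'_{ij}(v)\qquad(u\in A',\ v\in B'),
\]
with $|f_{ij}|,|f'_{ij}|\le1$. The weights $\omega_i\omega_j2^{-i-j}$ sum to $2^\nu$ and decay exponentially.

For each $t$, record the integer $k_t=\lfloor\|\xi_t\|_1/(\delta\ell^\nu)\rfloor$. If $k_t=0$, the field of $\xi_t$ is $O(\delta)$ and we record nothing more.

If $k_t\geq1$, choose $p=O(\log(1+k_t))$ so that the weights with $\max\{i,j\}>p$ sum to at most $1/k_t$. Those terms contribute at most $2\delta$ to the field. For all $i,j\le p$, record the real and imaginary parts of $\sum_u\xi_t(u)f_{ij}(u)$, rounded down to multiples of $\delta\ell^\nu$. Each part takes $O(k_t)$ values, so there are $\exp(O(\Psi(k_t)))$ possible records for this $t$. They determine the field up to $O(\delta)$.

A class consists of all sequences with the same records. Since $\sum_tk_t\le J\theta$, the number of sequences $(k_t)$ is at most $x^{-J\theta}(1-x)^{-J}$ for every $x\in(0,1)$. Taking $x=\theta/(1+\theta)$ gives
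\[
(1+1/\theta)^{J\theta}(1+\theta)^J=\exp(O(J\Psi(\theta))).
\]
For each of these sequences, $\sum_t\Psi(k_t)\le J\Psi(\theta)$ by concavity. The lemma follows.
\end{proof}

\subsection{From Descriptions to Rates}

The inputs of a code may depend on earlier observations, and hence on the fading. We deal with this by comparing likelihoods pointwise.

\begin{theorem}\label{T:cut}
Let $\lambda\in\cC$, and let a cut $(A,B)$ have a decomposition into $k$ separated pairs. Put $E_b=P|A_b||B_b|\ell_b^{-\alpha}$.
\begin{enumerate}
\item[(a)] Under Rayleigh fading, $\lambda(A,B)=O\big(T\sum_b\min\{E_b^{1/3},\log^3(2+E_b)\}\big)$.
\item[(b)] For every $\kappa$, $\lambda(A,B)=O(kT\log^3(nP))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a code of length $N$.

\emph{Likelihoods.} If the nodes send fixed sequences $x=(x_u)$, then $Y_v\in\mathbb C^N$ is Gaussian with mean and covariance
\[
m_v(t)=\kappa\sum_{u\ne v}\frac{x_u(t)}{d(u,v)^{\alpha/2}},\qquad
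\Sigma_v(t,t')=\mathbf 1_{t=t'}+K(t,t')\sum_{u\ne v}\frac{x_u(t)\overline{x_u(t')}}{d(u,v)^{\alpha}}.
\]
Note that $\Sigma_v\succeq\mathrm{Id}$. Let $p_v(\cdot\mid x)$ be the density of this Gaussian.

Let $x(w,y)$ be the sequences that the code sends when the messages are $w$ and the observations are $y$. Given $w$ and the fading, the chain rule in time expresses the density of $Y$ at $y$ as a product of noise densities. This is the same product as if the fixed sequences $x(w,y)$ had been sent. Averaging over the fading, with $y$ fixed, gives
\begin{equation}\label{E:density}
p(y\mid w)=\prod_{v\in V}p_v\big(y_v\mid x(w,y)\big).
\end{equation}
The same derivation applies to every initial segment of time. It also applies to the observations of any subset of the nodes, when the other nodes send fixed sequences.

Let $U_v^2=(Y_v-m_v)^*\Sigma_v^{-1}(Y_v-m_v)$, where $m_v$ and $\Sigma_v$ are evaluated at the inputs $X$ actually sent. By the Cholesky factorization, $U_v^2$ is a sum of $N$ terms. The $t$-th term is the squared error of the Gaussian prediction of $Y_v(t)$ from its predecessors, divided by the prediction variance, and it involves the inputs only up to step $t$. Now divide (\ref{E:density}) for $t$ steps by (\ref{E:density}) for $t-1$ steps. Given the messages and all earlier observations, $Y_v(t)$ is seen to have exactly the predicted mean and variance. Hence
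\begin{equation}\label{E:innov}
\E\,U_v^2=N.
\end{equation}

\emph{Classes of inputs.} Choose a precision $\delta_b>0$ for each pair. Consider all inputs $x_A$ of the nodes in $A$ that satisfy the power constraint. For the pair $b$, form the vectors $(x_u(t)\overline{x_u(t')})_{u\in A_b}$ with $|t-t'|<T$, and add zero vectors until there are $J=2TN$ of them. Their $\ell_1$-norms sum to at most $JP|A_b|$. We may thus apply Lemma~\ref{L:fields} with $\nu=\alpha$ and
\[
\theta_b=P|A_b|\ell_b^{-\alpha}/\delta_b.
\]
If $\kappa>0$, we also apply it to the $N$ vectors $(x_u(t))_{u\in A_b}$, with $\nu=\alpha/2$ and $\theta'_b=\sqrt P|A_b|\ell_b^{-\alpha/2}/\delta_b$. If $\kappa=0$, let $\theta'_b=0$.

Take the common refinement of all these partitions, and let $\mathcal X$ contain one input $x_A$ from each class. Then
\begin{equation}\label{E:net}
\ln|\mathcal X|=O\Big(N\sum_b\big(T\Psi(\theta_b)+\Psi(\theta'_b)\big)\Big).
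\end{equation}

Let $\tilde X_A\in\mathcal X$ be the representative of $X_A$. For $v\in B$, let $\tilde m_v$ and $\tilde\Sigma_v$ be the mean and covariance for the inputs $(\tilde X_A,X_B)$. Put $\delta(v)=\sum_{b:\,v\in B_b}\delta_b$. The sets $A_b$ with $v\in B_b$ partition $A$, so every entry of $\Sigma_v-\tilde\Sigma_v$ is $O(\delta(v))$. This matrix is Hermitian and has fewer than $2T$ nonzero entries per row. Its operator norm is therefore at most some fixed $\epsilon_v=O(T\delta(v))$. Similarly, $\|m_v-\tilde m_v\|_2\le\eta_v\sqrt N$ with $\eta_v=O(\kappa\delta(v))$.

Both covariances dominate $\mathrm{Id}$, so each is at most $1+\epsilon_v$ times the other. It follows that
\[
\ln\frac{p_v(Y_v\mid X)}{p_v(Y_v\mid\tilde X_A,X_B)}
\le N\epsilon_v+(1+\epsilon_v)\big(U_v+\eta_v\sqrt N\big)^2-U_v^2 .
\]
By (\ref{E:innov}), the right side has expectation at most $N(\epsilon_v+(1+\epsilon_v)(1+\eta_v)^2-1)$. This is $O(NT\delta(v))$ if $\kappa=0$ or $\delta(v)\le1$.

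\emph{Information.} Let $W_1$ be the messages from $A$ to $B$, and let $W_0$ be all the others. The inputs $x_B$ depend only on $w_0$ and $y_B$. Define
\[
\bar p(y_B\mid w_0)=\frac1{|\mathcal X|}\sum_{\tilde x_A\in\mathcal X}\ \prod_{v\in B}p_v(y_v\mid\tilde x_A,x_B),
\qquad
\hat p(y_A\mid y_B,w)=\prod_{u\in A}p_u\big(y_u\mid x(w,y)\big).
\]
By the remark after (\ref{E:density}), $\bar p$ is a probability density in $y_B$, and $\hat p$ is a probability density in $y_A$ for each fixed $y_B$.

Mutual information is at most the expected divergence from any reference law, and divergence can only decrease on passing to a marginal. Thus, in nats,
\begin{align*}
\mathrm I(W_1;Y_B\mid W_0)
&\le\E\ln\frac{p(Y\mid W)}{\bar p(Y_B\mid W_0)\,\hat p(Y_A\mid Y_B,W)}
=\E\ln\frac{\prod_{v\in B}p_v(Y_v\mid X)}{\bar p(Y_B\mid W_0)}\\
&\le\ln|\mathcal X|+\sum_{v\in B}\E\ln\frac{p_v(Y_v\mid X)}{p_v(Y_v\mid\tilde X_A,X_B)}.
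\end{align*}
In the last step we kept only the term $\tilde X_A$ of $\bar p$. Combining this with Fano's inequality and (\ref{E:net}), and letting $N\to\infty$, we get
\[
\lambda(A,B)=O\Big(\sum_b\big(T|B_b|\delta_b+T\Psi(\theta_b)+\Psi(\theta'_b)\big)\Big),
\]
provided that $\kappa=0$ or all $\delta(v)\le1$.

For (a), take $\delta_b=\min\{1,E_b^{1/3}\}/|B_b|$. If $E_b\le1$, then $\theta_b=E_b^{2/3}$ and the pair contributes $O(TE_b^{1/3})$. Otherwise $\theta_b=E_b$ and it contributes $O(T\log^3(2+E_b))$. In either case this is within a constant of the smaller of the two bounds. For (b), take $\delta_b=1/n$. Each $v$ lies in at most $n$ sets $B_b$, so $\delta(v)\le1$, and $\theta_b,\theta'_b=O(n^2P)$.
\end{proof}

\section{Capturing Cuts with a Planar Graph}\label{S:mesh}

We now construct one planar graph whose edge cuts yield good decompositions of all cuts of $V$.

\subsection{The Mesh}

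Start from $Q_0$, and split a square $Q$ into its four quadrants whenever $3Q$ contains at least two nodes. The squares that arise are \emph{cells}, and the cells that are not split are \emph{tiles}. The \emph{mesh} $M$ has the tiles as vertices, and joins two tiles when their boundaries share a segment. It is connected and planar. A tile contains at most one node, and we identify each node with its tile.

\begin{lemma}\label{L:tiles}
Let $Q$ be a cell.
\begin{enumerate}
\item[(a)] The square $7Q$ contains two nodes, and $|Q|\ge1/10$.
\item[(b)] If the closure of $7Q$ meets the closure of a tile $Q'$, then $|Q'|\le7|Q|$.
\item[(c)] If the network is covered and $Q$ is a tile, then $|Q|\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Either $Q=Q_0$, or the parent $\hat Q$ of $Q$ was split and $3\hat Q\subseteq7Q$. In both cases $7Q$ contains two nodes, so $7\sqrt2|Q|\ge1$. If (b) failed, these two nodes would lie in $3Q'$, and $Q'$ would have been split. If (c) failed, the two nodes within distance $R$ of the center of $Q$ would lie in $3Q$.
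\end{proof}

Let $Q_\ell(u)$ be the dyadic subsquare of $Q_0$ of side $\ell$ that contains $u$. For distinct nodes $u,v$, let $\sigma(u,v)$ be the largest $\ell$ with $v\notin3Q_\ell(u)$. This condition is symmetric in $u$ and $v$, and it persists when $\ell$ is halved. By the splitting rule, the tiles of $u$ and $v$ have side at most $\sigma=\sigma(u,v)$. By maximality, $Q_\sigma(v)\subseteq7Q_\sigma(u)$, and so $d(u,v)\le6\sigma$.

\subsection{Decomposing a Cut}

Color the tiles red and blue, and suppose that $k$ edges of $M$ join tiles of different colors. Let $A$ and $B$ be the sets of red and blue nodes. Each of the $k$ edges corresponds to a side of the smaller of its two tiles. Let $\Gamma$ be the union of these $k$ segments.

For a cell $Q$, let $Q^+$ be the interior of $7Q\cap Q_0$, and let $\per(Q)$ be the length of $\Gamma\cap Q^+$. Call $Q$ \emph{heavy} if $\per(Q)\ge|Q|/4$. We show that heavy cells are few, and that they separate every red node from every blue node.

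\begin{lemma}\label{L:iso}
One of the two colors has area at most $49\per(Q)^2$ in $Q^+$. If $\per(Q)<|Q|$, this bound improves to $\per(Q)^2$.
\end{lemma}

\begin{proof}
The sides of the rectangle $Q^+$ lie between $|Q|$ and $7|Q|$, which settles the case $\per(Q)\ge|Q|$. Otherwise, there are both horizontal and vertical lines that cross $Q^+$ without meeting $\Gamma$ there. All such lines have the same color in $Q^+$. The other color is thus confined to the product of the two projections of $\Gamma\cap Q^+$ onto the axes.
\end{proof}

\begin{lemma}\label{L:heavy}
There are $O(k)$ heavy cells. For all $u\in A$ and $v\in B$, some heavy cell of side at most $\sigma(u,v)$ contains $u$ or $v$.
\end{lemma}

\begin{proof}
The number of heavy cells is at most $\sum_Q4\per(Q)/|Q|$, summed over all cells. Consider one of the $k$ segments, of length $e$. By Lemma~\ref{L:tiles}(b), it meets $Q^+$ only if $|Q|\ge e/7$. For each such side length it meets $O(1)$ sets $Q^+$, and contributes at most $4e/|Q|$ for each. Its total contribution is $O(1)$.

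For the second claim, let $\sigma=\sigma(u,v)$ and suppose that there is no such cell. We show that every cell from the tile of $u$ up to $Q_\sigma(u)$ is more than half red. The tile itself is red. Suppose that $Q$ is not heavy and has a child that is more than half red. Then red has area more than $|Q|^2/8$ in $Q^+$. By Lemma~\ref{L:iso}, one color has area less than $|Q|^2/16$ there. That color is blue, so $Q$ is more than half red.

In the same way, $Q_\sigma(v)$ is more than half blue. Both colors then have area more than $\sigma^2/2$ in $Q_\sigma(u)^+$. By Lemma~\ref{L:iso}, $Q_\sigma(u)$ is heavy, a contradiction.
\end{proof}

Heavy cells alone give a decomposition with $O(k)$ pairs. To remove the dependence on $n$, we use them only for nodes that are fairly close, and charge the remaining pairs to the length of $\Gamma$.

\begin{theorem}\label{T:mesh}
Let $\lambda\in\cC$, and let an edge cut of $M$ with $k$ edges induce the cut $(A,B)$ of $V$. Then $\lambda(A,B)=O(kT\log^3(nP))$. If the network is covered and the fading is Rayleigh, then $\lambda(A,B)=O(kT\log^3P)$.
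\end{theorem}

\begin{proof}
Fix $\rho\in[1,\infty]$. Call $(u,v)\in A\times B$ \emph{near} if $\sigma(u,v)\le\rho$, and \emph{far} otherwise.

List the heavy cells by nondecreasing side. Assign each near $(u,v)$ to the first cell $Q$ in the list that contains $u$ or $v$. By Lemma~\ref{L:heavy}, $|Q|\le\sigma(u,v)\le\rho$, so the other node lies outside $3Q$.

For $u\in Q$, whether $(u,v)$ is near depends only on $Q$ and $v$. Hence the $(u,v)$ assigned to $Q$ with $u\in Q$ form a product. Its first factor consists of the red nodes in $Q$, and its second of the blue nodes near to them, in both cases omitting the nodes of earlier cells. The same holds for those with $v\in Q$. So the near part of $A\times B$ is partitioned by $O(k)$ separated pairs. With $\rho=\infty$, Thm.~\ref{T:cut}(b) gives the first claim.

For the second claim, let $\rho=P^{3/(\alpha-2)}$. The nodes of each pair just constructed lie in a disc of radius $O(\rho)$. Hence $E_b=O(P\rho^4)=P^{O(1)}$, and these pairs contribute $O(kT\log^3P)$ in Thm.~\ref{T:cut}(a).

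Group the far $(u,v)$ according to $\ell=\sigma(u,v)$, $Q=Q_\ell(u)$ and $Q'=Q_\ell(v)$. Each group is the product of a separated pair $(A_b,B_b)=(A\cap Q,B\cap Q')$ of scale $\ell$, and each $Q$ occurs in at most $49$ groups. Both $A_b$ and $B_b$ have $O(\ell^2)$ nodes.

Every node of $A_b\cup B_b$ has its own tile, of area at least $1/100$, inside $Q\cup Q'$. By Lemma~\ref{L:iso}, the smaller of the two sets has $O(\per(Q)^2)$ nodes. In particular, $\per(Q)=\Omega(1)$. Therefore
\[
E_b^{1/3}=O\big((P\per(Q)^2\ell^{2-\alpha})^{1/3}\big)=O\big(P^{1/3}\per(Q)\,\ell^{-(\alpha-2)/3}\big).
\]
By Lemma~\ref{L:tiles}(c), $\Gamma$ has length at most $kR$. So the sum of $\per(Q)$ over the cells of one side length is $O(kR)$. Summing over the dyadic sides $\ell>\rho$, and using $R\le\sqrt P$, the far groups contribute
\[
O\big(TP^{1/3}kR\,\rho^{-(\alpha-2)/3}\big)=O(kT).\qedhere
\]
\end{proof}

\section{Emulating the Mesh with a Conflict Graph}\label{S:backbone}

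Most tiles contain no node. We appoint a node to act for each tile, so that edges of the mesh become links. The appointments must be spread out, so that no small region holds endpoints of many long links.

\subsection{The Link Set}

Order the nodes so that each is farthest from its predecessors \cite{Gon}. Let $\rad(v)$ be the distance from $v$ to its predecessors, with $\rad(v)=\infty$ for the first node. For $r>0$, the nodes of $\mathcal N_r=\{v:\rad(v)\ge r\}$ are at mutual distance at least $r$, and every node is at distance less than $r$ from $\mathcal N_r$.

We give each nonempty set $S\subseteq V$ an \emph{anchor}. The anchor of $\{v\}$ is $v$. If $S$ has diameter $\delta>0$, take two nodes of $S$ at distance $\delta$, and take their nearest nodes in $\mathcal N_{\delta/2}$. These are distinct and at distance less than $2\delta$. One of them, $w$, thus has $\delta/2\le\rad(w)<2\delta$, and we make it the anchor. Note that $S\subseteq B(w,3\rad(w))$.

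For a tile $Q$, let $c_Q$ be a node nearest to $Q$, let $V_Q=V\cap B(c_Q,|Q|/2)$, and let $a(Q)$ be the anchor of $V_Q$. By Lemma~\ref{L:tiles}(a), all these nodes are within $O(|Q|)$ of $Q$. If $Q$ contains a node $v$, then $V_Q=\{v\}$ and $a(Q)=v$.

The set $L$ consists of the two directed links between $a(Q)$ and $a(Q')$, for every edge $QQ'$ of $M$ with $a(Q)\ne a(Q')$. Call an edge \emph{essential} if $V_Q\ne V_{Q'}$. Only essential edges produce links.

\begin{lemma}\label{L:anchors}
For every point $o$ and every $r>0$, there are $O(1)$ essential edges $QQ'$ with $|Q|\ge r$ and $a(Q)\in B(o,r)$.
\end{lemma}

\begin{proof}
Consider such an edge and let $\ell=|Q|$. By Lemma~\ref{L:tiles}(b), $\ell/7\le|Q'|\le7\ell$. Both tiles are within $O(\ell)$ of $o$, so each value of $\ell$ accounts for $O(1)$ edges. It remains to show that $\ell$ takes $O(1)$ values.

The set $V_Q\cup V_{Q'}$ has diameter more than $\ell/14$, since otherwise both defining discs would contain it and $V_Q=V_{Q'}$. Hence some node is at distance between $\ell/28$ and $O(\ell)$ from $o$.

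Let $t=r$ if $V_Q$ is a single node, and $t=\max\{r,\rad(a(Q))\}$ otherwise. Since $B(o,r)$ contains $O(1)$ nodes of $\mathcal N_r$, there are $O(1)$ possible values of $t$. We have $t\le2\ell$ and $V_Q\subseteq B(o,4t)$. For each $t$, there are $O(1)$ possible sides $\ell\le112t$.

Suppose that $\ell>112t$. Then the node found above lies outside $B(o,4t)$. Any node outside $B(o,4t)$ is not in $V_Q$, so it is farther than $\ell/2$ from $c_Q$, and farther than $\ell/4$ from $o$. Thus $\ell=\Theta(d(o,V\setminus B(o,4t)))$, which again leaves $O(1)$ values.
\end{proof}

\begin{theorem}\label{T:backbone}
The set $L$ has $O(n)$ links, and $\cF(M)\subseteq O(1)\cdot\cF(L)$. For every constant $\gamma$, we have $\chi(\cG_\gamma(L))=O(1)$. In a covered network, all links of $L$ have length $O(R)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L:anchors} with $r=1/10$, each node is the anchor of an end of only $O(1)$ essential edges. Hence there are $O(n)$ essential edges, and each link arises from $O(1)$ of them. Replacing tiles by their anchors turns a flow in $M$ into a flow in $L$ with the same endpoints, and increases the maximum load by a constant factor.

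A link that arises from $QQ'$ has length $O(\min\{|Q|,|Q'|\})$, which is $O(R)$ in a covered network. Finally, let $i\succ j$ be adjacent in $\cG_\gamma(L)$. Then $i$ has an endpoint $a(Q)$ within $\gamma l_j$ of an endpoint of $j$, and $|Q|\ge c\,l_j$ for a constant $c>0$. Cover the two discs of radius $\gamma l_j$ by $O(1)$ discs of radius $c\,l_j$, and apply Lemma~\ref{L:anchors}. This shows that $j$ has $O(1)$ neighbors $i\succ j$, so greedy coloring in decreasing order uses $O(1)$ colors.
\end{proof}

\subsection{Rates of Independent Sets}\label{S:rates}

We need independent sets to work on the actual channel, with bounded power. The first step uses the power assignment and the argument of Kesselheim \cite{Kes}. We include it in order to keep track of the noise and the largest power. Fix $\eta=1/200$ and $\beta=50/\eta^2$.

\begin{lemma}\label{L:powers}
There is a constant $\gamma\geq1$ with the following property. If $S$ is independent in $\cG_{\gamma\tlog}$ and its links have length at most $\ell$, then there are powers $P_i\le4\beta\ell^\alpha$ that give every link of $S$ an SINR of at least $\beta$.
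\end{lemma}

\begin{proof}
Let $\tau=1/(8\cdot3^\alpha\beta(\beta+1))$. All sums below are over $S$. The links $k\succ i$ are at distance more than $\gamma l_i$ from $i$ and from each other. As $\alpha>2$, summing over annuli gives $\sum_{k\succ i}I(i,k)=O(\gamma^{-\alpha})$. By Thm.~\ref{T:HT}(b), we can choose $\gamma$ so that both this sum and $\sum_{j\prec i}I(j,i)$ are at most $\tau$ for all $i$.

In decreasing order of the links, set $J_i^+=1+\sum_{k\succ i}P_kd_{ki}^{-\alpha}$ and $P_i=2\beta l_i^\alpha J_i^+$. By induction, $P_i\le2\beta\ell^\alpha+2\beta\tau\cdot4\beta\ell^\alpha\le4\beta\ell^\alpha$. It remains to show that $J_i^-=\sum_{j\prec i}P_jd_{ji}^{-\alpha}$ is at most $J_i^+$.

Let $j\prec i$ and $j\prec k$, where $k=i$ is allowed. Then $d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max\{d_{kj},d_{ji}\}$, and so
\[
\frac{l_j^\alpha}{d_{ji}^\alpha d_{kj}^\alpha}\le\frac{3^\alpha}{d_{ki}^\alpha}\big(I(j,i)+I(j,k)\big).
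\]
Substitute the definition of $P_j$ into $J_i^-$ and sum over $j$ first. This gives
\[
J_i^-\le2\beta\tau+4\beta3^\alpha\tau\sum_kP_kd_{ki}^{-\alpha}\le\frac{J_i^-+(2\beta+1)J_i^+}{2\beta+2},
\]
and hence $J_i^-\le J_i^+$.
\end{proof}

We fix this $\gamma$. We also fix $c_0$ so large that, in a covered network, $4\beta l_i^\alpha\le P$ for all $i\in L$. This is possible because the links have length $O(R)$.

\begin{lemma}\label{L:rate}
Let $S$ be independent in $\cG_{\gamma\tlog}$, with $4\beta l_i^\alpha\le P$ for all $i\in S$. While the other nodes are silent, all links of $S$ can simultaneously carry $\Omega(1)$ bits per step with vanishing error probability. The rate does not depend on $\kappa$ or $T$.
\end{lemma}

\begin{proof}
Use the powers of Lemma~\ref{L:powers}. Sender $i$ transmits $0$ for the bit $0$, and $\sqrt{P_i}$ with an independent random sign for the bit $1$. Let $\mu_i=(P_il_i^{-\alpha})^{1/2}$. The receiver outputs $1$ if its observation has modulus at least $\eta\mu_i$.

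Because of the signs, noise and interference together have second moment at most $\mu_i^2/\beta$. Their modulus thus reaches $\eta\mu_i$ with probability at most $1/50$. The link's own fading coefficient has modulus below $2\eta$ with probability at most $4\eta=1/50$. This follows from the bound on its density if $1-\kappa^2\ge\eta$, and from Chebyshev's inequality otherwise. Outside these two events the bit is received correctly.

Given the bits, errors at least $T$ steps apart are independent. With probability tending to $1$, fewer than a tenth of the bits on each link are therefore wrong. By the Gilbert--Varshamov bound, binary codes of constant rate correct this many errors. The signs can be fixed by averaging.
\end{proof}

\section{Implications}\label{S:implications}

\subsection{Approximating the Capacity Region}

\begin{theorem}\label{T:main}
Let $V$ be a covered network in the plane, with the channel of Sec.~\ref{S:defs} and $\alpha>2$. The set $L$ of $O(n)$ links, and a coloring of $\cG_{\gamma\tlog}(L)$ with $O(\log^*P)$ colors, can be computed in time polynomial in $n$ and $\log P$. Under Rayleigh fading,
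\[
\Omega(1/\log^*P)\cdot\cF(L)\ \subseteq\ \cC\ \subseteq\ O(T\log^3P)\cdot\cF(L).
\]
The left inclusion is achieved by routing, with the color classes transmitting in turn. For arbitrary $\kappa$, the same holds with $\log^3(nP)$ in place of $\log^3P$.
\end{theorem}

\begin{proof}
Coverage implies $|Q_0|=O(R\sqrt n)$. By Lemma~\ref{L:tiles}(a), there are thus $O(\log(nP))$ side lengths, with $O(n)$ cells of each, and the construction takes polynomial time. Since $\Delta(L)=O(R)$, Thms.~\ref{T:backbone} and~\ref{T:HT}(a) give the coloring.

By Lemma~\ref{L:rate}, cycling through the color classes turns every link into a reliable pipe of rate $\Omega(1/\log^*P)$. Decoding and forwarding along flow paths, over many rounds, gives the left inclusion.

For the right inclusion, let $\lambda\in\cC$. Apply Thm.~\ref{T:mesh} to both directions of each edge cut of $M$. Under Rayleigh fading, a cut with $k$ edges separates total demand $O(kT\log^3P)$. Thm.~\ref{T:planar} then gives $\lambda\in O(T\log^3P)\cdot\cF(M)$, and Thm.~\ref{T:backbone} replaces $M$ by $L$. For arbitrary $\kappa$, use the first bound of Thm.~\ref{T:mesh} instead.
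\end{proof}

\noindent\emph{Remark.} This is the only use of \cite{OAI}. Using Rao's embedding \cite{Rao} instead costs an additional factor $O(\sqrt{\log(nP)})$ on the right. For traffic of product form, $\lambda_{uv}=\pi_u\pi_v$, the constant flow-cut gap already follows from \cite{KPR}.

\subsection{A Square-Root Law}

The next bound needs no randomness or regularity in the placement beyond coverage. It does not use Thm.~\ref{T:planar}.

\begin{corollary}
In a covered network with Rayleigh fading, if $\lambda\in\cC$ gives the same rate to all ordered pairs, then its total rate is $O(\sqrt n\,T\log^3P)$.
\end{corollary}

\begin{proof}
Contract all edges of $M$ that are not essential. Tiles that are merged have the same set $V_Q$, and hence the same anchor. By the proof of Thm.~\ref{T:backbone}, we obtain a planar graph of bounded degree with $O(n)$ vertices. Each vertex holds at most one node. The planar separator theorem \cite{LT} gives, for large $n$, a cut of $O(\sqrt n)$ edges with $\Omega(n)$ nodes on each side. A constant fraction of the traffic crosses this cut, and Thm.~\ref{T:mesh} applies.
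\end{proof}

Consider in particular the $\sqrt n\times\sqrt n$ grid, with constant $T$ and a large enough constant $P$. Routing along rows and columns attains total rate $\Omega(\sqrt n)$, by Lemma~\ref{L:rate}. Under Rayleigh fading, the Shannon limit for uniform traffic is therefore $\Theta(\sqrt n)$ for every $\alpha>2$.

\section{Limitations of Graphs Against Cooperation}\label{S:limits}

The networks below have a cut that only $O(1)$ links can cross at a time with SINR above any fixed threshold. The lower bounds thus apply to all fixed-rate SINR schedules, and in particular to every conflict graph whose independent sets are feasible.

\subsection{The Euclidean Plane}

Lemma~\ref{L:fields} describes a field by about $\log^2P$ numbers of about $\log P$ bits each. We show that this much data can really be sent. Senders at $\Theta(\log^2P)$ sites modulate their powers. A distant grid of nodes measures the resulting field at as many sites, by averaging, and solves a linear system. Following a long-range transmission by local collection of the observations is an idea from \cite{OLT}. Our first task is to show that the linear system is sufficiently well conditioned.

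For $j=(j_1,j_2)\in\{1,\dots,q\}^2$, let $z_j=\frac14+\frac{j_1+\mathrm ij_2}{8q}$. Then $1/4\le|z_j|\le2/5$. The point $1/\bar z_j$ has real part in $[9/4,4]$ and imaginary part in $[0,2]$. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

\begin{lemma}\label{L:cond}
For $\nu\in\{\alpha/2,\alpha\}$, the matrix $H_{kj}=|z_j-1/\bar z_k|^{-\nu}$ is invertible, and $\|H^{-1}\|_\infty\le e^{O(q)}$.
\end{lemma}

\begin{proof}
We have $H_{kj}=|z_k|^\nu G_{kj}$, where $G_{kj}=|1-z_j\bar z_k|^{-\nu}$ is symmetric. By (\ref{E:series}), every real vector $p$ satisfies
\[
p^{\mathsf T}Gp=\sum_{a,b\ge0}\omega_a\omega_b\Big|\sum_kp_kz_k^a\bar z_k^b\Big|^2 .
\]
The points $z_k$ form a product grid. Let $f_j$ be the product of the two Lagrange polynomials, in $\operatorname{Re}z$ and in $\operatorname{Im}z$, that equals $1$ at $z_j$ and $0$ at the other points. As a polynomial in $z$ and $\bar z$, it has degree less than $2q$.

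In each linear factor of its numerator, the absolute values of the coefficients sum to at most $2$. Each of its two denominators has absolute value $(i-1)!\,(q-i)!/(8q)^{q-1}\ge e^{-O(q)}$, for some $i$. Hence the absolute values of the coefficients of $f_j$ sum to $e^{O(q)}$.

Now $p_j=\sum_kp_kf_j(z_k)$, and $\omega_a\ge e^{-O(q)}$ for $a\le2q$. It follows that $p_j^2\le e^{O(q)}\,p^{\mathsf T}Gp$ for every $j$. The least eigenvalue of $G$ is therefore at least $e^{-O(q)}$, which implies the claim.
\end{proof}

\begin{theorem}\label{T:lower}
There is a constant $c>0$ such that the following holds for all large $P$ and all $T\le P^c$. There is a covered network with block Rayleigh fading, a cut $(A,B)$, and $\lambda\in\cC$ with
\[
\lambda(A,B)=\Omega(T\log^3P).
\]
For every $\beta'>0$, at most $1+2^{\alpha+1}/\beta'$ links from $A$ to $B$ can simultaneously have SINR at least $\beta'$. The same holds without fading, with $T=1$. In both cases $n=P^{O(1)}$.
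\end{theorem}

\begin{proof}
Let $D=\lfloor R/30\rfloor=\Theta(P^{1/\alpha})$ and $c=1/(200\alpha)$, so that $T\le D^{1/100}$. Let $\nu=\alpha$. By Lemma~\ref{L:cond}, we can choose $q=\Theta(\log D)$ so that
\begin{equation}\label{E:params}
q\le D^{1/1000}\qquad\text{and}\qquad\|H^{-1}\|_\infty\le D^{1/100}.
\end{equation}

\emph{The network.} Let $\Pi$ be the set of pairs $(a,b)$ with $1\le a<b\le T$, or $\Pi=\{(1,1)\}$ if $T=1$. Thus $|\Pi|=\Theta(T^2)$. The set $A$ has one sender for each $j$ and each $(a,b)\in\Pi$. These senders are placed at distinct integer points within $O(T)$ of $Dz_j$. The set $B$ consists of all integer points of $[2D,5D]\times[-D,3D]$, a rectangle that contains the sites $y_k=D/\bar z_k$. The network has diameter at most $R/2$, so it is covered.

Any two links $i,j$ from $A$ to $B$ satisfy $d_{ji}\le2l_i$. Among such links, the SINR of $i$ is thus at most $2^\alpha P_i/\sum_{j\ne i}P_j$. If we leave out one link of largest power, the SINRs of the others sum to at most $2^{\alpha+1}$. This proves the claim about links.

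Form $F=\lceil D^{1/50}\rceil$ \emph{teams} in $B$. Team $f$ consists of the grid rows and columns whose coordinate is $f$ modulo $F$. Each team is connected, and different teams share no grid edge. Fix a rooted spanning tree of each team. The \emph{listeners} of a team at site $k$ are its $\lceil\sqrt D\rceil$ nodes closest to $y_k$. They are within $O(\sqrt D)$ of $y_k$.

\emph{Transmission.} In the first phase, the nodes of $B$ are silent, and the fading blocks are assigned to the teams in turn. Let $m=\Theta(D^{1/100})$ be a power of two. In each block, sender $(j,a,b)$ has a symbol $p_j^{ab}\in\{1/m,2/m,\dots,1\}$ for the root of the current team. It transmits $(p_j^{ab}D^\alpha)^{1/2}$ in steps $a$ and $b$ of the block, and is otherwise silent. This respects the power constraint.

For each $(a,b)\in\Pi$, a listener $v$ at site $k$ computes $\operatorname{Re}\big(Y_v(a)\overline{Y_v(b)}\big)-\mathbf 1_{a=b}$. This statistic has mean
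\[
(Hp^{ab})_k+O(q^2D^{-1/2})
\]
and second moment $O(q^4T^2)$. Given the symbols, different listeners have independent statistics. The average over the listeners at one site therefore has standard deviation $O(q^2TD^{-1/4})=O(D^{-0.23})$.

There are $O(q^2T^2)=O(D^{0.03})$ such averages. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $O(D^{-1/10})$ of the values $(Hp^{ab})_k$, and no single statistic exceeds $D$ in absolute value. Here $o(1)$ refers to $D\to\infty$. The listeners may thus clip their statistics to $[-D,D]$ and round them to multiples of $1/D$.

\emph{Collection.} In the second phase, each team adds up the rounded statistics along its tree, separately for each block, site and pair $(a,b)$. If the first phase lasts $N$ steps, each tree edge has to carry
\[
\frac N{FT}\cdot O(q^2T^2\log D)=o(1)\cdot N
\]
bits. The conflict graph of the unit grid links has bounded degree, so Lemma~\ref{L:rate} gives all of them a constant rate. With pipelining, the second phase takes at most $N$ steps when $N$ is large.

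The root multiplies the averages by $H^{-1}$. By (\ref{E:params}), the resulting error is $O(D^{-0.09})$, which is less than $1/(2m)$. So the root recovers all symbols of a block with probability $1-o(1)$, independently over blocks. Applying the binary codes of Lemma~\ref{L:rate} to each bit position of the symbols makes the error probability vanish as $N\to\infty$. The total rate is
\begin{equation}\label{E:rate}
\Omega(q^2|\Pi|\log m/T)=\Omega(q^2T\log D),
\end{equation}
which is $\Omega(T\log^3P)$.

Without fading, take $\nu=\alpha/2$. Sender $j$ transmits $p_jD^{\alpha/2}$, and the statistic is $\operatorname{Re}Y_v$. Its mean and second moment obey the same estimates, and the rest of the proof is unchanged.
\end{proof}

\noindent\emph{Remark.} Rate adaptation does not close the gap. If each link may use rate $\log(1+\mathrm{SINR})$ with power at most $P$, the bound above on the sum of the SINRs limits the cut to rate $O(\log P)$.

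\subsection{Doubling Metrics}\label{S:doubling}

The upper bounds of \cite{HT} use only the packing properties of the plane. Ours also uses the expansion (\ref{E:series}), and packing properties alone do not suffice. The definitions of the channel and of SINR make sense in any metric.

\begin{proposition}
For all large $P$, there is a network of diameter at most $R/2$, in a metric within constant distortion of a planar point set, with the following property. Under Rayleigh fading with $T=1$, some $\lambda\in\cC$ has rate $P^{\Omega(1)}$ across a cut. At most $1+2^{\alpha+1}/\beta'$ links can simultaneously cross that cut in the same direction with SINR at least $\beta'$.
\end{proposition}

\begin{proof}
Take the network of Thm.~\ref{T:lower} with $T=1$ and $q=\lfloor D^{1/1000}\rfloor$. Keep the distances within $A$ and within $B$. Redefine the distance between sender $j$ and $v\in B$ to be
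\[
10D+\min\{|v-y_j|,\ D/(20q)\}.
\]
This expression is $1$-Lipschitz in $v$. Changing $j$ alters it by at most $D/(20q)$, which is less than the distance between two senders. It also exceeds the diameters of $A$ and $B$. We thus have a metric, within constant distortion of the original one. All distances across the cut lie in $[10D,11D]$, so the bound on the number of links holds as before.

The sites $y_k$ are at mutual distance at least $D/(8q)$. The estimates for the listeners' statistics therefore hold with the matrix $H$ that has $10^{-\alpha}$ on the diagonal and $(10+1/(20q))^{-\alpha}$ elsewhere. This matrix is a positive multiple of the all-ones matrix plus $\Theta(1/q)$ times the identity, so $\|H^{-1}\|_\infty=O(q)$. Hence (\ref{E:params}) holds. The proof of (\ref{E:rate}) used nothing else about $q$ and $H$, and it gives rate $\Omega(q^2\log D)=P^{\Omega(1)}$.
\end{proof}

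\end{document}
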